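# A Short Existence Proof for Systems of Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Schaible, and Yao proved that a system of vector equilibrium problems on a product of compact convex sets has a nonempty compact solution set, provided that the bifunctions are continuous, vanish on the diagonal, and are cone-quasiconvex in the second variable. We prove this by applying the Brouwer theorem once, to an explicit self-map of a polytope. The map is that of Nash, with distances in place of payoff gains. The index set is arbitrary, the spaces need not be locally convex, and continuity is needed only in the first variable. The noncompact version, under a coercivity condition, follows in a few lines.

**Key Words.** System of vector equilibrium problems, cone-quasiconvexity, Brouwer theorem, Nash map, maximal elements.

## 1. Introduction and Preliminaries

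In 2000, Ansari, Schaible, and Yao (Ref. 1) formulated the system of vector equilibrium problems, a model covering both the vector variational inequalities of Giannessi (Ref. 2) and the variational inequalities over product sets of Pang (Ref. 3). Their main existence result is Theorem 2.1 of Ref. 1. Its proof uses a nonlinear scalarization (Ref. 4), a continuity theorem for marginal functions, a fixed-point theorem for families of multivalued maps (Ref. 5), and a limit of approximate solutions.

The shortest alternative known to us is to quote a maximal element theorem for a family of multivalued maps, as the same authors did for a more general system (Ref. 6). For theorems of this type, see Refs. 7–10. The work then lies in the quoted theorem. The obstacle is that, at a given point, some components can be improved while others cannot, so the improvement maps have empty values in different places. The proofs known to us overcome it either by majorization, in the manner of Ref. 11, followed by a multivalued fixed-point theorem, or by constructing a suitable family of continuous selections.

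The proof below needs neither construction. Each component is moved only part of the way toward its improvements, by an amount that decreases continuously to zero as they disappear. This takes one formula, and it requires no scalarization or approximation.

The ingredients are classical. The formula is the one used by Nash (Ref. 12) for finite games. Proofs from the Brouwer theorem for more general games with real payoffs were given by Geanakoplos (Ref. 13) and by Becker and Chakrabarti (Ref. 14); the latter use continuous better-response maps and are the closest in spirit. Reduction to a polytope through the finite intersection property goes back to Fan (Ref. 15). Distances to closed sets are familiar weights in derivations of the Knaster–Kuratowski–Mazurkiewicz lemma from the Brouwer theorem; see Ref. 16. Our contribution is to combine these devices into a direct proof. We claim no novelty for the existence statements themselves.

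Section 2 contains the proof and its extension to noncompact sets. Section 3 records the consequences for variational inequalities and games.

All vector spaces are real. Let $I$ be a nonempty index set of any cardinality. For $i\in I$, let $K_i$ be a nonempty convex subset of a Hausdorff topological vector space $X_i$. The sets
$$K=\prod_{i\in I}K_i,\qquad X=\prod_{i\in I}X_i$$
carry the product topology. For $x\in K$ and $y\in K_i$, we write $(x^i,y)$ for the point obtained from $x$ by replacing $x_i$ with $y$. Convex hulls are denoted by $\operatorname{co}$.

Let $Y\neq\{0\}$ be a Hausdorff topological vector space, and let $C\subset Y$ be a closed convex cone with $C\cap(-C)=\{0\}$ and $\operatorname{int}C\ne\emptyset$. In particular, $C\neq\{0\}$. We write $u\leqslant v$ when $v-u\in C$. A function $\Phi$ from a convex set into $Y$ is *$C$-quasiconvex* if $\{z:\Phi(z)\leqslant\alpha\}$ is convex for every $\alpha\in Y$.

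Given bifunctions $f_i:K\times K_i\to Y$, the system of vector equilibrium problems asks for $\bar x\in K$ with
$$\text{(SVEP)}\qquad f_i(\bar x,y)\notin-\operatorname{int}C,\qquad\text{for all } i\in I \text{ and } y\in K_i.$$
The assumption $Y\ne\{0\}$ is implicit in Ref. 1, since the (SVEP) has no solution when $Y=\{0\}$. The solution set is the intersection of the sets
$$G(i,y)=\{x\in K: f_i(x,y)\notin-\operatorname{int}C\},\qquad i\in I,\ y\in K_i.$$

We use two standard topological facts: products of compact spaces are compact, and a finite-dimensional Hausdorff topological vector space has the Euclidean topology. The only other result quoted is the following.

**Theorem 1.1** (Brouwer; see Ref. 16). A continuous map of a nonempty compact convex subset of a finite-dimensional Euclidean space into itself has a fixed point.

## 2. Existence Results

The next statement is Theorem 2.1 of Ref. 1, with joint continuity relaxed to continuity in the first variable.

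**Theorem 2.1.** Suppose that, for every $i\in I$, the set $K_i$ is compact, $f_i(x,x_i)=0$ for all $x\in K$, and:

(i) $f_i(x,\cdot)$ is $C$-quasiconvex for every $x\in K$;

(ii) $f_i(\cdot,y)$ is continuous on $K$ for every $y\in K_i$.

Then the solutions of the (SVEP) form a nonempty compact set.

**Proof.** By (ii), the sets $G(i,y)$ are closed in the compact space $K$. Their intersection is therefore compact, and it suffices to show that any finitely many of them meet. So let $F_i\subset K_i$, $i\in I$, be nonempty finite sets, all but finitely many of which are singletons. We find a point lying in $G(i,y)$ for all $i\in I$ and $y\in F_i$.

The set $P=\prod_{i\in I}\operatorname{co}F_i$ is a compact convex subset of a finite-dimensional subspace of $X$. Fix a Euclidean norm on that subspace, and put
$$d_{i,y}(x)=\operatorname{dist}\bigl(x,\,P\cap G(i,y)\bigr),\qquad x\in P,\ i\in I,\ y\in F_i.$$
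The set $P\cap G(i,y)$ is closed, and it is nonempty because it contains $(x^i,y)$. Thus $d_{i,y}$ is continuous and nonnegative, and it vanishes exactly on $P\cap G(i,y)$. Define $T=(T_i)_{i\in I}$ by
$$T_i(x)=\frac{x_i+\sum_{y\in F_i}d_{i,y}(x)\,y}{1+\sum_{y\in F_i}d_{i,y}(x)}.$$
This is a convex combination of points of $\operatorname{co}F_i$, so $T$ maps $P$ continuously into itself. By Theorem 1.1, it has a fixed point $\bar x$. Clearing denominators gives
$$\sum_{y\in F_i}d_{i,y}(\bar x)\,(y-\bar x_i)=0,\qquad\text{for all } i\in I. \tag{1}$$

Suppose that, for some $i$, the set $A=\{y\in F_i:d_{i,y}(\bar x)>0\}$ is nonempty. Then $\bar x_i\in\operatorname{co}A$ by (1). Fix $e\in C\setminus\{0\}$. The finitely many vectors $f_i(\bar x,y)$, $y\in A$, lie in the open set $-\operatorname{int}C$. Hence, for sufficiently small $t>0$,
$$f_i(\bar x,y)\leqslant-te,\qquad\text{for all } y\in A.$$
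Now (i) gives $0=f_i(\bar x,\bar x_i)\leqslant-te$, so $te\in C\cap(-C)=\{0\}$, a contradiction. Thus every $d_{i,y}(\bar x)$ is zero, and $\bar x$ is the required point. □

**Remark 2.1.** The argument also proves the basic maximal element theorem on which the alternative route rests. Let each $K_i$ be compact, and let $S_i:K\to2^{K_i}$ satisfy $x_i\notin\operatorname{co}S_i(x)$ for all $x\in K$. Assume that the sets
$$G(i,y)=\{x\in K:y\notin S_i(x)\}$$
are closed. With these sets, the proof runs unchanged through (1). If $A$ were nonempty, we would have $\bar x_i\in\operatorname{co}A\subset\operatorname{co}S_i(\bar x)$, which is excluded. Hence there is a point of $K$ at which every $S_i$ is empty.

For completeness, we also recover Theorem 2.2 of Ref. 1, in which coercivity replaces compactness. Its hypotheses imply those below, and the reduction to the compact case is the one given there.

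**Theorem 2.2.** Suppose that $f_i(x,x_i)=0$ for all $i\in I$ and $x\in K$, and that:

(i) $f_i(x,\cdot)$ is $C$-quasiconvex for all $i\in I$ and $x\in K$;

(ii) $f_i(\cdot,y)$ is continuous on each compact convex subset of $K$, for all $i\in I$ and $y\in K_i$;

(iii) there are nonempty compact convex sets $B_i\subset K_i$, with product $B$, such that every $x\in K\setminus B$ satisfies $f_i(x,y)\in-\operatorname{int}C$ for some $i\in I$ and some $y\in B_i$.

Then the solutions of the (SVEP) form a nonempty compact subset of $B$.

**Proof.** By (iii), the solution set is the intersection of the sets $B\cap G(i,y)$. By (ii), these are closed in the compact set $B$, so again it suffices to check the finite intersection property.

Given finite sets $F_i\subset K_i$, put $Q_i=\operatorname{co}(B_i\cup F_i)$. Since $B_i$ is convex, $Q_i$ is a continuous image of the product of $B_i$ and a simplex, and is therefore compact. Theorem 2.1, applied on $\prod_{i\in I}Q_i$, gives a point $\bar x$ lying in $G(i,y)$ for all $i\in I$ and $y\in Q_i$. Since $B_i\subset Q_i$ for every $i$, condition (iii) forces $\bar x\in B$. Thus $\bar x\in B\cap G(i,y)$ for all $i\in I$ and $y\in F_i$. □

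## 3. Applications

Let $L(X_i,Y)$ be the space of continuous linear maps from $X_i$ to $Y$, with the topology of uniform convergence on bounded sets. We write $\langle s,z\rangle$ for $s(z)$. The first consequence corresponds to Theorem 3.1 of Ref. 1.

**Corollary 3.1.** Suppose that each $K_i$ is compact and each $A_i:K\to L(X_i,Y)$ is continuous. Then some $\bar x\in K$ satisfies
$$\langle A_i(\bar x),y-\bar x_i\rangle\notin-\operatorname{int}C,\qquad\text{for all } i\in I \text{ and } y\in K_i.$$

**Proof.** The bifunction $f_i(x,y)=\langle A_i(x),y-x_i\rangle$ vanishes at $y=x_i$. It is affine in $y$, hence $C$-quasiconvex. For $x,u\in K$,
$$f_i(x,y)-f_i(u,y)=\langle A_i(x)-A_i(u),y-x_i\rangle+\langle A_i(u),u_i-x_i\rangle.$$
Both terms tend to zero as $x\to u$, the first because $y-K_i$ is compact and hence bounded. So Theorem 2.1 applies. □

The second consequence is the existence of a Nash equilibrium for vector-valued costs.

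**Corollary 3.2.** Suppose that each $K_i$ is compact and each $\varphi_i:K\to Y$ is continuous on $K$ and $C$-quasiconvex in the $i$th variable. Then some $\bar x\in K$ satisfies
$$\varphi_i(\bar x^i,y)-\varphi_i(\bar x)\notin-\operatorname{int}C,\qquad\text{for all } i\in I \text{ and } y\in K_i.$$

**Proof.** Apply Theorem 2.1 to $f_i(x,y)=\varphi_i(x^i,y)-\varphi_i(x)$. □

**Remark 3.1.** Any proof of Theorem 2.1 must use or reprove something as strong as the Brouwer theorem, which already follows from the scalar, finite-dimensional case with one index. Indeed, let $h$ be a continuous self-map of a nonempty compact convex set $K\subset\mathbb R^n$. Take $Y=\mathbb R$, $C=\mathbb R_+$, and
$$f(x,y)=(x-h(x))\cdot(y-x).$$
At a solution $\bar x$, the choice $y=h(\bar x)$ gives $-\|\bar x-h(\bar x)\|^2\ge0$, so $h(\bar x)=\bar x$.

## References

1. ANSARI, Q. H., SCHAIBLE, S., and YAO, J. C., *System of Vector Equilibrium Problems and Its Applications*, Journal of Optimization Theory and Applications, Vol. 107, pp. 547–557, 2000.
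2. GIANNESSI, F., *Theorems of the Alternative, Quadratic Programs, and Complementarity Problems*, Variational Inequalities and Complementarity Problems, Edited by R. W. Cottle, F. Giannessi, and J. L. Lions, Wiley, New York, NY, pp. 151–186, 1980.
3. PANG, J. S., *Asymmetric Variational Inequality Problems over Product Sets: Applications and Iterative Methods*, Mathematical Programming, Vol. 31, pp. 206–219, 1985.
4. LUC, D. T., *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems, Springer, Berlin, Germany, Vol. 319, 1989.
5. ANSARI, Q. H., and YAO, J. C., *A Fixed-Point Theorem and Its Applications to the System of Variational Inequalities*, Bulletin of the Australian Mathematical Society, Vol. 59, pp. 433–442, 1999.
6. ANSARI, Q. H., SCHAIBLE, S., and YAO, J. C., *The System of Generalized Vector Equilibrium Problems with Applications*, Journal of Global Optimization, Vol. 22, pp. 3–16, 2002.
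7. TOUSSAINT, S., *On the Existence of Equilibria in Economies with Infinitely Many Commodities and without Ordered Preferences*, Journal of Economic Theory, Vol. 33, pp. 98–115, 1984.
8. DEGUIRE, P., and LASSONDE, M., *Familles Sélectantes*, Topological Methods in Nonlinear Analysis, Vol. 5, pp. 261–269, 1995.
9. DEGUIRE, P., TAN, K. K., and YUAN, G. X. Z., *The Study of Maximal Elements, Fixed Points for $L_S$-Majorized Mappings and Their Applications to Minimax and Variational Inequalities in Product Topological Spaces*, Nonlinear Analysis, Vol. 37, pp. 933–951, 1999.
10. BONNISSEAU, J. M., GOURDEL, P., and HAMMAMI, H., *Une Preuve Alternative de l'Existence d'un Équilibre de Nash dans les Jeux Discontinus*, Comptes Rendus de l'Académie des Sciences de Paris, Série I, Vol. 347, pp. 701–704, 2009.
11. BORGLIN, A., and KEIDING, H., *Existence of Equilibrium Actions and of Equilibrium: A Note on the "New" Existence Theorems*, Journal of Mathematical Economics, Vol. 3, pp. 313–316, 1976.
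12. NASH, J., *Non-Cooperative Games*, Annals of Mathematics, Vol. 54, pp. 286–295, 1951.
13. GEANAKOPLOS, J., *Nash and Walras Equilibrium via Brouwer*, Economic Theory, Vol. 21, pp. 585–603, 2003.
14. BECKER, R. A., and CHAKRABARTI, S. K., *Satisficing Behavior, Brouwer's Fixed-Point Theorem and Nash Equilibrium*, Economic Theory, Vol. 26, pp. 63–83, 2005.
15. FAN, K., *A Generalization of Tychonoff's Fixed Point Theorem*, Mathematische Annalen, Vol. 142, pp. 305–310, 1961.
16. BORDER, K. C., *Fixed Point Theorems with Applications to Economics and Game Theory*, Cambridge University Press, Cambridge, England, 1985.
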